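# Composite minimization with a nonconvex outer function: what separate oracles are worth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study functions $h\circ c$, where $c:\mathbb R^n\to\mathbb R^m$ has a bounded Lipschitz Jacobian and $h$ is Lipschitz, possibly nonconvex. The task is to come within distance $\delta$ of a point of slope at most $\varepsilon$, which is approximate criticality for the limiting subdifferential. With separate oracles for $h$ and $c$, a deterministic method does this in a number of calls independent of $n$. With a single black box for $h\circ c$, no such bound exists. For fixed $m\ge 11$ and fixed small tolerances, the randomized complexity is $(\log n)^{\Theta(m)}$, and deterministic methods need at least $n-m$ calls. These lower bounds hold for positively homogeneous $h$ and every local oracle. We also show that for Lipschitz functions in fixed dimension $d\ge8$, with $\varepsilon$ fixed and small, the same task has complexity $(\log(1/\delta))^{\Theta(d)}$.

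**Keywords** Nonsmooth optimization · Composite functions · Oracle complexity · Near-stationarity

**Mathematics Subject Classification** 90C26 · 49J52 · 90C60

## 1 Introduction and motivation

Structure in a nonsmooth objective helps a method only if the oracle exposes it. For the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f=h\circ c, \tag{1}$$

with a smooth inner mapping $c:\mathbb R^n\to\mathbb R^m$ and a nonsmooth outer function $h$, Sagastizábal [17] contrasts two kinds of access. The classical one is

- $(\mathtt{bb}_{h\circ c})$: given $x$, return $f(x)$ and a Clarke subgradient of $f$ at $x$.

Her composite bundle method uses instead the pair

- $(\mathtt{bb}_c)$: given $x$, return $c(x)$ and the Jacobian $Dc(x)$;
- $(\mathtt{bb}_h)$: given $C\in\mathbb R^m$, return $h(C)$ and a subgradient of $h$ at $C$.

That method implements the framework of Lewis and Wright [13] for convex, positively homogeneous $h$. It leaves out nonconvex outer functions, even the piecewise linear one in [17, Ex. 6], and its evidence in favor of separate oracles is numerical. We ask what separate oracles provably achieve once convexity is dropped.

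For convex $h$, the function $f$ is weakly convex, and either kind of access approaches nearly critical points at a cost independent of $n$ [3,6]. The recent composite bundle method [16] also rests on convex models of $h$. For general Lipschitz functions, dimension-free randomized methods exist for Goldstein's weaker notion of stationarity [20], but deterministic ones do not [4,10,18]. Getting close to a point with a small subgradient can take exponentially many calls in $n$ [12]. Manifold sampling [11] treats nonconvex piecewise linear outer functions whose pieces are accessible.

We determine the dependence on $n$ up to a constant factor in the exponent. Fix $m\ge11$, $\delta\le1$ and a sufficiently small $\varepsilon$. For the class and the criticality notion of Sect. 2, and for large $n$, the numbers of calls are as follows.

| Access | Method | Calls |
|---|---|---|
| $(\mathtt{bb}_c)$, $(\mathtt{bb}_h)$ | deterministic | $O(1)$ |
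| $(\mathtt{bb}_{h\circ c})$ | randomized | between $(\ln n)^{(m-10)/8}$ and $O((\ln n)^{m+1})$ |
| $(\mathtt{bb}_{h\circ c})$ | deterministic | at least $n-m$ |

The middle row has a geometric explanation. A random move of unit length changes an unknown component of $c$ by about $n^{-1/2}$. To detect that component, a method may first have to locate a critical point in the known components to that precision. This raises a basic question: how fast can one approach a nearly critical point of a Lipschitz function on $\mathbb R^d$? A search with fixed step $\delta$ takes order $1/\delta$ steps. We show that, for fixed $d\ge 8$ and fixed small $\varepsilon$, the complexity lies between $(\ln\frac1\delta)^{(d-7)/8}$ and $O((\ln\frac1\delta)^{d+1})$.

Section 2 specifies the problem, and Sect. 3 gives the tools common to both algorithms. Sections 4 and 5 treat separate oracles and the composite black box. Section 6 contains the lower bounds. Section 7 discusses limitations and the closest earlier work.

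## 2 The family of composite functions

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $t_+=\max(t,0)$. The family $\mathcal F(n,m)$ consists of the pairs $(h,c)$ such that

$$h,\ c\ \text{and}\ Dc\ \text{are 1-Lipschitz},\qquad f(0)-\inf f\le1 .$$

Jacobians are measured in operator norm. Other finite bounds reduce to these by scaling.

*Example 1 (order statistics)* The $j$th largest of $m$ smooth functions has a positively homogeneous outer function, which is nonconvex for $j\ge2$.

*Example 2 (networks on smooth features)* A ReLU network without biases, applied to $m$ smooth features, gives another such outer function.

The *slope* of $f$ at $y$ is

$$|\nabla f|(y)=\limsup_{y'\to y}\frac{(f(y)-f(y'))_+}{|y-y'|}.$$

**Definition 1** A point $x$ is *$(\delta,\varepsilon)$-critical* if $|\nabla f|(y)\le\varepsilon$ for some $y\in B(x,\delta)$. Throughout, $\delta,\varepsilon\in(0,1]$.

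For the limiting subdifferential, used in [13], $\operatorname{dist}(0,\partial f(\cdot))$ is the lower semicontinuous envelope of the slope [9]. Up to arbitrarily small changes in the tolerances, Definition 1 therefore asks for a nearby limiting subgradient of norm at most $\varepsilon$.

A randomized method must succeed with probability at least $2/3$ on every instance. We assume that $(\mathtt{bb}_{h\circ c})$ returns $\nabla f(x)$ wherever $f$ is differentiable. An oracle is *local* if it gives the same answer at $x$ for any two objectives that agree near $x$. Such an oracle may, for instance, return the entire subdifferential.

## 3 Conceptual model and stable points

The conceptual model of [13,17] is $f_x(d)=h(c(x)+Dc(x)d)$. It satisfies

$$|f(x+d)-f_x(d)|\le\tfrac12|d|^2. \tag{2}$$

It depends only on the projection of $d$ onto $W(x)=\operatorname{range}Dc(x)^\top$, a space of dimension at most $m$.

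If $v\perp W(x)$ and $y\in B(x,r)$, then $|Dc(y)v|\le r|v|$. Hence

$$|f(y+v)-f(y)|\le r|v|\quad\text{and}\quad|\nabla f(y)^\top v|\le r|v|, \tag{3}$$

provided, respectively, that $y+v\in B(x,r)$ and that the gradient exists. We also use that a ball of radius $R$ in dimension at most $m$ contains a $\xi$-net of at most $(1+2R/\xi)^m$ points.

**Lemma 1** (Descent) *If a continuous function $\varphi$ has slope greater than $\varepsilon$ on $B(y,\rho)$, then $\varphi(y+v)\le\varphi(y)-\varepsilon\rho$ for some $v$ with $|v|=\rho$.*

*Proof* Minimize $\varphi+\varepsilon|\cdot-y|$ over the ball. At an interior minimizer, $\varphi$ would have slope at most $\varepsilon$. So a minimizer lies on the boundary, and its penalized value is at most $\varphi(y)$. □

Call $y\in X$ *$(\sigma,e)$-stable* for $\varphi$ on $X$ if $\varphi(y')\ge\varphi(y)-\sigma|y'-y|-e$ for all $y'\in X$. The next lemma reduces $e$ at the price of increasing $\sigma$. It follows the proof of Ekeland's principle [7]. Slowly increasing thresholds are also used for smooth functions in [2,8].

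**Lemma 2** (Refinement) *Let $y$ be $(\sigma,e)$-stable on $X$, let $\eta>0$, and put $\psi=\varphi+(\sigma+\eta)|\cdot-y|$. If $y^+\in X$ satisfies $\psi(y^+)\le\inf_{X\cap B(y,e/\eta)}\psi+e^+$, then $y^+$ is $(\sigma+\eta,e^+)$-stable on $X$.*

*Proof* Stability gives $\psi\ge\psi(y)$ on $X\setminus B(y,e/\eta)$. Thus $\psi(y^+)\le\psi(y')+e^+$ for all $y'\in X$. Apply the triangle inequality. □

Given $0<r\le\varepsilon/1000$ and an integer $K\ge1$, put

$$e_k=2^{-k}\frac{\varepsilon r}{500},\qquad \rho=2^{-K}\frac r4,\qquad\sigma_0=0,$$

and, for $0\le k<K$,

$$\eta_k=\frac{\varepsilon}{20}\Big(\frac1K+\frac1{(k+1)^2}+\frac1{(K-k)^2}\Big),\qquad \sigma_{k+1}=\sigma_k+\eta_k,\qquad r_k=\frac{e_k}{\eta_k}.$$

Since $\sum_{k\ge0}(k+1)^22^{-k}=12$ and $(k+1)^42^{-k}\le41$, we have

$$\sigma_K\le\frac\varepsilon4,\qquad \sum_{k<K}r_k\le0.48\,r,\qquad r^2\le\frac{e_0}2,\qquad r_k^2\le\frac{e_k}8,\qquad e_K=\frac{\varepsilon\rho}{125}. \tag{4}$$

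## 4 A method for separate oracles

Taylor-like models are known to certify nearby points of small slope [5]. The algorithm below adds a refinement phase whose cost is polylogarithmic in $1/\delta$. From $(\mathtt{bb}_h)$ it needs only function values.

**Algorithm 1** (Separate oracles)

**Step 0 (Initialization)** Set $r=\varepsilon/1000$, $K=\lceil\log_2(2/\delta)\rceil$ and $x=0$.

**Step 1 (Serious step test)** Call $(\mathtt{bb}_c)$ at $x$. Evaluate $f(x)$, and evaluate $f_x$ on an $e_0/4$-net of $B(0,r)\cap W(x)$. If a net point $d$ has $f_x(d)\le f(x)-e_0/2$, replace $x$ by $x+d$ and repeat Step 1.

**Step 2 (Refinement)** Set $y_0=x$. For $k=0,\dots,K-1$, call $(\mathtt{bb}_c)$ at $y_k$, let $d_k$ minimize $f_{y_k}(d)+\sigma_{k+1}|d|$ over an $e_k/16$-net of $B(0,r_k)\cap W(y_k)$, and set $y_{k+1}=y_k+d_k$. Return $y_K$.

**Theorem 1** (Dimension-free complexity) *On $\mathcal F(n,m)$, Algorithm 1 returns a $(\delta,\varepsilon)$-critical point. For an absolute constant $C$, it makes at most*

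$$C\big(\varepsilon^{-2}+\ln\tfrac2\delta\big)\ \text{ inner calls}\quad\text{and}\quad (C/\varepsilon)^m\big(\varepsilon^{-2}+(\ln\tfrac2\delta)^{m+1}\big)\ \text{ outer calls}.$$

*Proof* By (2) and (4), each serious step decreases $f$ by at least $e_0/4$. So there are at most $4/e_0=O(\varepsilon^{-2})$ of them. When the test fails, the net error and the model error are each at most $e_0/4$. Hence $x$ is $(0,e_0)$-stable for $f$ on $X=B(x,r)$.

The balls $B(y_k,r_k)$ and $B(y_K,\rho)$ lie in $X$ by (4). Projecting $d$ onto $W(y_k)$ does not increase $f_{y_k}(d)+\sigma_{k+1}|d|$, and this function is 2-Lipschitz. Thus $d_k$ minimizes $f(y_k+d)+\sigma_{k+1}|d|$ over $B(0,r_k)$ up to an error $e_k/8+r_k^2\le e_{k+1}$.

By Lemma 2 and induction, $y_K$ is $(\varepsilon/4,e_K)$-stable on $X$. Since $\varepsilon\rho/4+e_K<\varepsilon\rho$, Lemma 1 gives a point of slope at most $\varepsilon$ within $\rho\le\delta$ of $y_K$.

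The nets in Steps 1 and 2 have at most $(4001/\varepsilon)^m$ and $(641K/\varepsilon)^m$ points, which gives the counts. □

## 5 A method for the composite black box

Without the Jacobian, we replace $W(x)$ by a subspace $U$ spanned by observed gradients. The difficulty is to find a gradient that is far from $U$. For this we run the refinement on a random translate of $U$. We select net points by the exponential mechanism [14], so that the law of the outcome is insensitive to small translations.

**Algorithm 2** (Composite black box) An integer $T$ is given.

**Step 0 (Initialization)** Set $x=0$, $U=\{0\}$, and

$$r=\min\Big\{\delta,\ \frac{\varepsilon}{1000},\ \frac12\Big(\frac{\varepsilon}{4\sqrt{m+1}}\Big)^{m+1}\Big\},\qquad K=\Big\lceil\log_2\frac{12500\sqrt n}{\varepsilon}\Big\rceil,\qquad \varsigma=\frac{e_0}{100\sqrt n}.$$

These choices give $\rho\le\varsigma$.

**Step 1 (Serious step test)** If $f(x+u)\le f(x)-e_0/2$ for some $u$ in an $e_0/4$-net of $B(0,r)\cap U$, replace $x$ by $x+u$, reset $U=\{0\}$, and repeat Step 1.

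**Step 2 (Sampling)** Fix $e_k/16$-nets $\mathcal N_k$ of $B(0,r_k)\cap U$, and put $\Lambda_k=\ln|\mathcal N_k|+K-k+2$. Perform $T$ independent trials of the following form.

1. Draw $z\sim N(0,\varsigma^2I_n)$ and set $u_0=0$.
2. For $k=0,\dots,K-1$, set $u_{k+1}=u_k+d_k$, where $d_k=d\in\mathcal N_k$ with probability proportional to
$$\exp\Big(-\frac{4\Lambda_k}{e_k}\big[f(x+z+u_k+d)+\sigma_{k+1}|d|\big]\Big).$$
3. Draw $a$ uniformly from $B(0,2\rho)\cap U$, and call the oracle at $Y=x+z+u_K+a$.

A trial *succeeds* if $Y$ belongs to

$$S=\{y\in B(x,r):\ \nabla f(y)\text{ exists and }\operatorname{dist}(\nabla f(y),U)\ge\varepsilon/4\}.$$

**Step 3 (Update or stop)** If some trial succeeded, enlarge $U$ by the gradient from one such trial and go to Step 1. Otherwise return $x$.

Since $u_K$ takes finitely many values, $Y$ has a density. So $\nabla f(Y)$ exists almost surely.

**Lemma 3** (Finitely many enlargements) *At all times, $\dim U\le m$.*

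*Proof* Suppose $m+1$ gradients are added at the same $x$. The product of the singular values of the matrix they form is at least $(\varepsilon/4)^{m+1}$. All singular values are at most $\sqrt{m+1}$. By (3), each column is within $r$ of $W(x)$, so the smallest is at most $r\sqrt{m+1}$. This contradicts the choice of $r$. □

**Lemma 4** (Success of a trial) *There is $p=p(m,\varepsilon)>0$ with the following property. If Step 2 is reached and $x$ is not $(\delta,\varepsilon)$-critical, then each trial succeeds with probability at least $p$.*

*Proof* *Stability along $U$.* Let $X=B(0,r)\cap U$. Since Step 1 failed, $f(x+u)\ge f(x)-3e_0/4$ on $X$. With probability at least $0.99$ we have $|z|\le e_0/8$, and then $0$ is $(0,e_0)$-stable for $f(x+z+\cdot)$ on $X$.

The bracket at $d_k$ exceeds its minimum over $\mathcal N_k$ by more than $e_k/4$ with probability at most $|\mathcal N_k|\exp(-\Lambda_k)$. These probabilities sum to less than $0.08$. The net error is at most $e_k/8$. By Lemma 2, with probability at least $0.9$, we have $|z|\le e_0/8$ and $u_K$ is $(\varepsilon/4,e_K)$-stable.

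*Descent across $U$.* On this event put $y=x+z+u_K$, so that $B(y,3\rho)\subset B(x,r)$. Lemma 1 gives a vector of length $\rho$ that decreases $f$ from $y$ by $\varepsilon\rho$. Project it onto $W(x)$ and round it to a fixed $\varepsilon\rho/16$-net of $B(0,\rho)\cap W(x)$. By (3), the resulting $v$ satisfies

$$f(y+v)\le f(y)-\tfrac78\varepsilon\rho .$$

Some nonrandom net point $v$ therefore has this property, together with the preceding event, with probability at least $0.9(\varepsilon/33)^m$.

Write $v=a_0+b$ with $a_0\in U$ and $b\perp U$. Independently, with probability at least $(\varepsilon/32)^m$, we have $|a-a_0|\le\varepsilon\rho/16$. Then $f(Y+b)\le f(y)-\frac{13}{16}\varepsilon\rho$, while stability gives $f(Y)\ge f(y)-\frac5{16}\varepsilon\rho$. So $f$ drops by at least $\varepsilon\rho/2$ along $[Y,Y+b]$.

By Fubini's theorem, $f$ is almost surely differentiable at almost every point of this segment. As $|b|\le\rho$ and $f$ is 1-Lipschitz, a fraction at least $\varepsilon/4$ of the segment lies in $S$. Hence, for some nonrandom $t\in[0,1]$,

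$$\Pr(Y+tb\in S)\ge p_1:=0.9\,(\varepsilon/33)^{2m}\varepsilon/4 . \tag{5}$$

*Change of measure.* Let $\pi_z$ be the law of $(d_0,\dots,d_{K-1})$ given $z$. Shifting $z$ by $tb$ changes each bracket by at most $\rho$. Thus $\pi_{z-tb}\le\Gamma\pi_z$ for any $\Gamma$ with $\ln\Gamma\ge\sum_k8\rho\Lambda_k/e_k$. Since $|\mathcal N_k|\le(641(K-k)^2/\varepsilon)^m$, we may take

$$\ln\Gamma=\frac{1000}{\varepsilon}\sum_{j\ge1}2^{-j}\Big(m\ln\frac{641j^2}{\varepsilon}+j+2\Big),$$

which does not depend on $n$. Let $\gamma$ be the density of $z$. A change of variables and the Cauchy–Schwarz inequality give

$$\Pr(Y+tb\in S)\le\Gamma\,\mathbb E\Big[\mathbf 1_S(Y)\frac{\gamma(z-tb)}{\gamma(z)}\Big]\le\Gamma\Pr(Y\in S)^{1/2}\exp\Big(\frac{\rho^2}{2\varsigma^2}\Big).$$

With (5) and $\rho\le\varsigma$, this proves the claim for $p=p_1^2/(3\Gamma^2)$. □

**Theorem 2** (Polylogarithmic upper bound) *Let $n\ge2$. For a suitable $T=T(m,\varepsilon,\delta)$, Algorithm 2 finds a $(\delta,\varepsilon)$-critical point on $\mathcal F(n,m)$ with probability at least $2/3$. It makes at most $C(m,\varepsilon,\delta)(\ln n)^{m+1}$ calls to $(\mathtt{bb}_{h\circ c})$.*

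*Proof* There are at most $2/e_0$ serious steps. By Lemma 3, Step 2 runs at most $R=(m+1)(1+2/e_0)$ times, a number independent of $n$. By Lemma 4, a wrong answer has probability at most $R(1-p)^T$, which is at most $1/3$ for suitable $T$. A trial costs at most $1+K(641K/\varepsilon)^m$ calls. □

## 6 Lower bounds

We first hide the minimizer of a function with a small slope $\tau$. Then we raise the slope to a constant by superposing about $\tau^{-2}$ layers of such functions, at decreasing scales. Finally we embed the result in $\mathbb R^n$. Constants $C_q$ and $C_d$ depend only on their subscript and may change from line to line.

### 6.1 A hidden path

Hidden random paths are a classical source of lower bounds for local search [1], and a hidden cone of descent is the device of [12]. We chain $N$ cones together while using only $\log_2(N+1)$ different lengths.

Let $q\ge2$, $0<\theta\le1/24$ and $J\ge1$. Put

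$$\tau=\theta^2,\qquad\lambda=\theta/4,\qquad N=2^J-1,\qquad\zeta=\theta^2\lambda^J .$$

For $1\le j\le N$, let $\ell_j=\lambda^{J-v(j)}$, where $2^{v(j)}$ is the largest power of two dividing $j$. Let $S_j=\ell_1+\dots+\ell_j$, with $S_0=0$. In a run of consecutive integers whose largest valuation is $v^*$, at most $2^i$ have valuation $v^*-i$. Therefore

$$\text{a sum of consecutive }\ell_j\text{ is at most twice its largest term.} \tag{6}$$

Draw independent uniform unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^q$. Set $a_0=0$, $a_j(t)=a_{j-1}+t\omega_j$ and $a_j=a_j(\ell_j)$. Define $p_0(u)=\tau|u|$ and

$$p_j(u)=\min_{0\le t\le\ell_j}\Big\{-\tau(S_{j-1}+t)+\tau|u-a_j(t)|+\big(|u-a_j(t)|-\theta t\big)_+\Big\}.$$

Finally, let $Q_i=\min_{0\le j\le i}p_j$ and $Q=Q_N$.

**Lemma 5** (Hidden path)

(i) *$Q$ is $(1+\tau)$-Lipschitz and $\tau|u|-1\le Q(u)\le\tau|u|$. Moreover $Q(u)=\tau|u|$ for $|u|\ge1/2$.*

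(ii) *If $u\ne a_N$, there is a unit vector $\omega$ with $Q(u+t\omega)\le Q(u)-\tau t$ for all small $t>0$.*

(iii) *Fix $1\le i\le N$, the vectors $\omega_1,\dots,\omega_{i-1}$, and a point $u$. With probability at least $1-C_qN\theta^{q-1}$, we have $|u-a_N|>\zeta$ and $Q=Q_i$ on $B(u,\zeta)$.*

*Proof* Item (i) follows from $S_N\le2\lambda$ and

$$p_j(u)\ge\tau|u|-2\tau S_N+(|u|-S_N-\theta\lambda)_+\qquad(j\ge1).$$

For (ii), take the path point $a_j(t)$ that attains $Q(u)$, or $a_0$ if $p_0$ attains it. If $u$ differs from this point, move toward it. Otherwise move forward along the path.

For (iii), we first show that for all $j$ and $u$,

$$Q_j(u)\le-\tau S_j+9\theta|u-a_j|. \tag{7}$$

Let $R=|u-a_j|$. Let $k\le j$ be the largest index with $\theta\ell_k\ge2R$, or $k=0$ if there is none. The lengths $\ell_{k+1},\dots,\ell_j$ are less than $2R/\theta$, so (6) gives $S_j-S_k\le4R/\theta$.

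If $k\ge1$, these lengths are also at most $\lambda\ell_k$. Then $S_j-S_k\le\theta\ell_k/2$, and so $|u-a_k|\le\theta\ell_k$. In either case,

$$p_k(u)\le-\tau S_k+\tau|u-a_k|\le-\tau S_j+\tau R+2\tau(S_j-S_k),$$

which proves (7).

Next suppose $p_j(u')<Q_{j-1}(u')$. Let $t$ attain $p_j(u')$, and put $R=|u'-a_{j-1}|$ and $D=|u'-a_j(t)|$. By (7),

$$D\le9\theta R+2\theta t\le9\theta R+2\theta(R+D).$$

Thus $u'$ is within $12\theta R$ of the ray $a_{j-1}+\mathbb R_+\omega_j$.

Consequently, if the conclusion of (iii) fails, one of the following occurs:

- for some $j\ge i$, we have $|u-a_j|\le\zeta/\theta$;
- for some $j>i$, we have $u\ne a_{j-1}$, and $u$ is within $14\theta|u-a_{j-1}|$ of that ray.

Note that $\zeta/\theta\le\theta\ell_j$. Given the earlier directions, each of these events therefore confines $\omega_j$ to a ball of radius $28\theta$. A union bound finishes the proof. □

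This lemma already shows that the exponent of $\varepsilon$ in Theorem 1 has the right order.

**Corollary 1** (Outer calls) *Let $n=m\ge2$ and let $\varepsilon$ be small, depending on $m$. Every randomized method with separate local oracles needs $\Omega_m(\varepsilon^{-(m-1)/4})$ outer calls to find a $(1,\varepsilon)$-critical point on $\mathcal F(n,m)$.*

*Proof* Take $q=m$, $\tau=3\varepsilon$, $c(x)=x$ and $h(u)=Q(\tau u)/(2\tau)$. This pair is in the family, since $-\tau S_N\le Q$ and $Q(0)\le0$. Only $a_N/\tau$ has slope at most $\varepsilon$.

Consider fewer than $2^{J-1}$ outer calls, and answer the $i$th using $Q_i$ in place of $Q$. By Lemma 5(iii), this run agrees with the true one except with probability $C_mN^2\theta^{m-1}$. Its output is independent of $\omega_{2^{J-1}}$, whose edge has length $1/(4\theta)$ after scaling. So the output is within 1 of $a_N/\tau$ with probability at most $C_m\theta^{m-1}$. Take $N$ to be a small multiple of $\theta^{-(m-1)/2}$. □

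### 6.2 Raising the slope

A slope $\tau$ orthogonal to a slope $\sigma$ produces a slope $\sqrt{\sigma^2+\tau^2}$. We iterate this at finer and finer scales, in the spirit of Nash's construction [15]. Since our functions are nonsmooth, the new layer is placed in thin disjoint cylinders around segments of descent.

Fix $d\ge3$, and let $\theta$ be small depending on $d$. Put $M=\lfloor1/(8\tau^2)\rfloor$. For a scale $s>0$, put

$$\mu=\tau^2s/100,\qquad\kappa=\theta^{8d+5}s .$$

**Lemma 6** (Separated segments) *There is a family $\mathcal R_s$ of oriented segments $I=[a_I,b_I]\subset\mathbb R^d$, of lengths $\ell_I\in[s/2,2s]$ and at mutual distances greater than $10\kappa$, with the following property. For every $x$ and every $v$ with $|v|=s$, some $I$ has $|a_I-x|\le2\mu$ and $|b_I-x-v|\le2\mu$.*

*Proof* Enumerate the oriented segments of length in $[s/2,2s]$ with endpoints in $(\mu/\sqrt d)\mathbb Z^d$. Translate each in turn by a vector in $B(0,\mu)$.

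At most $C_d(s/\mu)^{2d}$ earlier segments can interfere with the current one. Each forbids only translations within $10\kappa$ of a two-dimensional plane. As $d\ge3$, these form a fraction at most $C_d\kappa/\mu$ of the ball. The total forbidden fraction is at most $C_d\theta<1$. □

To each $I\in\mathcal R_s$ attach an independent copy of $Q$, with $q=d-1$, defined on the orthogonal complement of the unit direction $e_I$ of $I$. Rescale it to $Q^I(u)=\kappa Q(u/\kappa)$, and write $u^I_*=\kappa a_N$ for the end of its path. In coordinates $x=a_I+te_I+u$ with $u\perp e_I$, let

$$Z_I=\{x:\ -\kappa\le t\le\ell_I+\kappa,\ |u|\le\kappa\}.$$

We write $u_I(x)$ for the coordinate $u$.

**Lemma 7** (One layer) *Let $g:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz with $3\le L\le4-1/M$. Let $P$ be closed and $0\le\sigma\le1/4$. Suppose that*

$$\operatorname{dist}(x,P)>s\quad\Longrightarrow\quad\min_{|v|=s}g(x+v)\le g(x)-\sigma s. \tag{8}$$

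*Then there is an $(L+1/M)$-Lipschitz function $g^+$, with $g-13s\le g^+\le g$, such that:*

(i) *the slope of $g^+$ is at least $(\sigma^2+\tau^2/2)^{1/2}$ outside the closed set*
$$P^+=\{x:\operatorname{dist}(x,P)\le s\}\cup\bigcup_I\{x\in Z_I:u_I(x)=u_*^I\};$$

(ii) *$g^+(x)$ is determined by $g$ on $B(x,16Ms)$ and, if $x$ lies in some $Z_I$, by $Q^I(u_I(x))$.*

*Proof* Put $\alpha=\sigma-\tau^2$ and $L^+=L+1/M$. Call $I$ *admissible* if

$$g(b_I)\le g(a_I)-\alpha\ell_I-50\mu .$$

With $D(t)=\operatorname{dist}(t,[0,\ell_I])$, define on $Z_I$ the 3-Lipschitz function

$$F_I=g(a_I)-20\mu-\alpha t+D(t)+\min\{\tau|u|,\ Q^I(u)+D(t)\}.$$

Extend it by $G_I(x)=\min_{y\in Z_I}\{F_I(y)+L^+|x-y|\}$. Let $g^+$ be the minimum of $g$ and all admissible $G_I$.

*Locality.* The diameter of $Z_I$ is at most $3s$, so $F_I\ge g-13s$ on $Z_I$. Hence

$$G_I(x)\ge g(x)-13s+\operatorname{dist}(x,Z_I)/M .$$

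This gives the bounds on $g^+$. It also shows that only the finitely many cylinders within $13Ms$ of $x$ matter at $x$.

For $x\notin Z_I$, the minimum defining $G_I(x)$ is attained on the boundary of $Z_I$. There the last term of $F_I$ equals $\tau|u|$, by Lemma 5(i). This proves (ii).

*The old function is inactive.* Let $x\notin P^+$. Take $v$ from (8) and $I$ from Lemma 6. Then $g(b_I)-g(a_I)\le-\sigma s+16\mu$ and $\alpha\ell_I\le\sigma s-96\mu$, so $I$ is admissible. Moreover,

$$G_I(x)\le g(a_I)-20\mu+8\mu\le g(x)-4\mu .$$

Thus $g^+(x)=G_I(x)<g(x)$ for some admissible $I$, possibly a different one. It suffices to bound the slope of this $G_I$ at $x$.

*The slope.* There are four cases.

- If $x\notin Z_I$, the slope is at least $L^+$.
- If $x\in Z_I$ and $t\notin[0,\ell_I]$, moving $t$ toward that interval decreases $F_I$ at rate at least $3/4$.
- The case $x\in Z_I$, $t=\ell_I$ cannot occur. Admissibility would give $F_I(x)\ge g(b_I)+30\mu-\kappa>g(x)$.
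- If $x\in Z_I$ and $0\le t<\ell_I$, take $\omega$ from Lemma 5(ii), with $\omega=-u/|u|$ when $|u|=\kappa$. The direction $\alpha_+e_I+\tau\omega$ stays in $Z_I$ and gives slope at least $(\alpha_+^2+\tau^2)^{1/2}$.

Since $\alpha_+^2\ge\sigma^2-\tau^2/2$, item (i) follows. □

### 6.3 Fixed dimension

**Proposition 1** (A hard distribution) *Let $d\ge8$ and let $\delta$ be small, depending on $d$. There are a random 4-Lipschitz function $g:\mathbb R^d\to\mathbb R$ and a random nonempty compact set $P\subset B(0,6)$ such that:*

(i) *$-\frac12\le g(y)\le1+\frac12|y|$, with equality on the right for $|y|\ge6$;*

(ii) *the slope of $g$ is at least $1/5$ outside $P$;*

(iii) *if a method makes at most $(\ln\frac1\delta)^{(d-7)/8}+1$ queries to a local oracle for $g$, then with probability at least $0.9$ all of them are farther than $\delta$ from $P$.*

*Proof* Put $\Lambda=\ln(1/\delta)$ and $\theta=\Lambda^{-1/4}\ln\Lambda$. Take the least $J$ with $N\ge\Lambda^{(d-7)/8}+1$. Define

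$$s_0=\frac1{100},\qquad\zeta_k=\zeta\,\theta^{8d+5}s_k,\qquad s_{k+1}=\frac{\zeta_k}{64M}.$$

Then $\ln(1/s_M)\le C_d\theta^{-4}(\ln\Lambda)^2\le\Lambda$, so $s_M\ge\delta$.

Start from $g_0(y)=(|y|-1)_+$ and $P_0=\emptyset$. For $k=0,\dots,M-1$, apply Lemma 7 with $s=s_k$, $L=3+k/M$ and $\sigma=\tau\sqrt{k/2}$, using independent paths, to obtain $g_{k+1}$ and $P_{k+1}$. Condition (8) is immediate for $k=0$. For $k\ge1$ it follows from Lemma 1, on letting $\varepsilon\uparrow\sigma$.

The function $g_M$ is within $1/2$ of $g_0$, and its slope outside $P_M$ is at least $\tau\sqrt{M/2}\ge1/5$. Set

$$g(y)=\min\{g_M(y),\ 1+\tfrac12|y|\},\qquad P=P_M\cap B(0,6).$$

The second term is inactive at $0$ and is the only active term for $|y|\ge6$. This gives (i) and (ii). The set $P$ is nonempty because it contains the minimizers of $g$.

For (iii), fix the method's random seed. At each layer $k$, at most one cylinder $Z_I$ is within $\zeta_k$ of a query $y$. We then say that $y$ *probes* $I$, and we reveal $Q^I$ on $B(u_I(y),\zeta_k)$. We have $\sum_{j=k+1}^M16Ms_j\le\zeta_k$, which has two consequences.

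- By Lemma 7(ii), the at most $M$ probes made by $y$ determine $g$ near $y$, and hence the oracle's answer.
- If $\operatorname{dist}(y,P)\le s_M$, then some probed $I$, at some layer $k$, has $|u_I(y)-u_*^I|\le\zeta_k$.

Consider an ideal run in which the $i$th probe of each $I$ is answered from the rescaled truncation $Q_i$ of its path function. Here $i\le N$, since there are at most $N$ queries. When that probe is issued, the directions $\omega_i,\dots,\omega_N$ of $I$ are independent of the history.

By Lemma 5(iii), all probes receive their true answers and miss the ends of their paths, except with probability at most

$$MN\cdot C_dN\theta^{d-2}\le C_d\Lambda^{-1/4}(\ln\Lambda)^{d-6}\le0.1 .$$

Outside this event, the true and ideal runs coincide. □

**Theorem 3** (Lipschitz functions) *Fix $d\ge8$ and $\varepsilon<1/20$. Consider 1-Lipschitz functions on $\mathbb R^d$ with $f(0)-\inf f\le1$. As $\delta\to0$, a deterministic method finds a $(\delta,\varepsilon)$-critical point from $O((\ln\frac1\delta)^{d+1})$ function values. Every randomized method with a local oracle needs more than $(\ln\frac1\delta)^{(d-7)/8}$ calls.*

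*Proof* For the upper bound, apply Theorem 1 with $c$ the identity. For the lower bound, take $f=g/4$ and count the output as an extra query in Proposition 1. By averaging, some realization of $g$ makes the method fail with probability at least $0.9$. □

In particular, for $d\ge16$ no method approaches such points at a uniform linear rate.

### 6.4 The composite black box

We now open a way out of every point of $P$, along one unknown direction of $\mathbb R^n$.

**Theorem 4** (Separation of the oracles) *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $m\ge11$. Suppose a method uses a local oracle for $h\circ c$ and finds a $(1,\varepsilon_0)$-critical point for all pairs in $\mathcal F(n,m)$ with $h$ positively homogeneous and $c$ of class $C^\infty$.*

(i) *If the method is randomized and $n$ is large, it needs more than $(\ln n)^{(m-10)/8}$ calls.*

(ii) *If the method is deterministic, it needs at least $n-m$ calls.*

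*Proof* Let $d=m-3$ and write $x=(y,z)\in\mathbb R^d\times\mathbb R^{n-d}$. Take $(g,P)$ from Proposition 1, with a tolerance $\delta'$ chosen below. For a unit vector $w\in\mathbb R^{n-d}$, put $t=w^\top z$ and $\nu=\sqrt{1+|z|^2}$. Define

$$F=\max\{A,\ \nu-9\},\qquad A=g(y)-\big(|t|-\operatorname{dist}(y,P)\big)_+ .$$

*Composite form.* The function $\psi=g-1-\frac12|\cdot|$ is Lipschitz and supported in $B(0,6)$. Let $\Psi(y,\beta)=\beta\psi(y/\beta)$ for $\beta>0$, and $\Psi(y,\beta)=0$ otherwise. Then

$$H(y,t,\nu,\beta)=\max\Big\{\beta+\tfrac12|y|+\Psi(y,\beta)-\big(|t|-\operatorname{dist}(y,\beta P)\big)_+,\ \nu-9\beta\Big\}$$

is positively homogeneous and $C_0$-Lipschitz for an absolute constant $C_0\ge9$. Take $h=H/C_0$ and $c(x)=\frac12(y,t,\nu,1)$. This pair lies in $\mathcal F(n,m)$, and $h\circ c=F/(2C_0)$. Set $\varepsilon_0=1/(16C_0)$.

*Points of small slope.* We claim that

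$$|\nabla F|(x)\le\tfrac18\quad\Longrightarrow\quad|z|\ge4\ \text{ and }\ |t|>\tfrac12|z| . \tag{9}$$

If $|t|\ge\operatorname{dist}(y,P)$, increasing $|t|$ decreases $A$ at unit rate. Otherwise $y\notin P$ and $A=g$ locally. So $A$ has slope at least $1/5$ everywhere.

At a point of slope at most $1/8$, the term $\nu-9$ must therefore be active. Since $A\ge-\frac12-\nu$, this forces $|z|\ge4$. There $|\nabla\nu|\ge0.9$, so $A$ is active too.

If $|t|<\operatorname{dist}(y,P)$, combine a descent of $g$ with an equally long inward move of $z$. This gives slope at least $1/(5\sqrt2)>1/8$.

If $\operatorname{dist}(y,P)\le|t|\le|z|/2$, move $z$ along $\operatorname{sign}(t)w-z/|z|$, with $\operatorname{sign}(0)=1$. This vector has norm at most $\sqrt2$, and both terms of $F$ have derivative at most $-0.45$ along it. Again the slope exceeds $1/8$, which proves (9).

It follows from (9) that no point with $|t|\le|z|/20$ is $(1,\varepsilon_0)$-critical for $h\circ c$.

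*Randomized methods.* Let $F_0=\max\{g(y),\nu-9\}$, which does not involve $w$. Run the method on $F_0/(2C_0)$, counting its output as a query. Take $\delta'=n^{-1/4}$, and let $w$ be uniform and independent of everything else.

The proof of Proposition 1 is unchanged if the number of queries, and with it $N$, is multiplied by a constant depending on $d$. It therefore covers $(\ln n)^{(d-7)/8}+1$ queries. So with probability at least $0.9$, all queries have $\operatorname{dist}(y,P)>\delta'$.

By Chebyshev's inequality, each query violates $|t|\le\delta'|z|/20$ with probability at most $400\sqrt n/(n-d)$. For large $n$, both properties thus hold at all queries with probability at least $0.8$.

At such a query, $F=F_0$ locally. This is clear if $\nu-9>g(y)$, since $A\le g$. Otherwise, using $\operatorname{dist}(y,P)\ge\max\{\delta',|y|-6\}$, we get

$$|z|\le10+\tfrac12|y|\le14\operatorname{dist}(y,P)/\delta' ,$$

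and so $|t|<\operatorname{dist}(y,P)$. The run on $h\circ c$ is therefore the same, and its output is not $(1,\varepsilon_0)$-critical. Averaging over the instances proves (i).

*Deterministic methods.* Suppose the method makes fewer than $n-m$ calls. Take $\delta'$ so small that Proposition 1 covers $n$ queries. Fix a realization for which the run on $F_0/(2C_0)$ avoids $P$. Choose $w$ orthogonal to the $z$-parts of all queries and of the output. Then $t=0$ at all these points, and the preceding argument proves (ii). □

## 7 Concluding remarks

For nonconvex outer functions, the separate oracles of [17] give a dimension-free guarantee that no local oracle for $h\circ c$ can provide. Randomization reduces the loss to a power of $\log n$ whose exponent is proportional to $m$.

The upper and lower exponents differ by a factor of about eight, and we do not know their exact values. The algorithms are designed for these bounds and not for computation. Both use nets of size exponential in $m$, and the constant in Theorem 2 is exponential in $1/\varepsilon$.

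*Comparison with [12].* Kornowski and Shamir prove an exponential lower bound for approaching points with a small Clarke subgradient, using functions that are nonsmooth in all $n$ variables. Theorem 2 shows that this obstruction disappears when the nonsmoothness passes through a fixed number of smooth components. Our upper bounds also hold for their notion of stationarity. Our lower bounds concern the slope, or equivalently the limiting subdifferential. They do not exclude finding Clarke-critical concave ridges quickly, and we leave that case open. The final choice of $w$ in Theorem 4(ii) is the orthogonality argument familiar from [10,18].

*Comparison with [2,8,19].* These works study smooth functions in fixed dimension as $\varepsilon\to0$. In that setting the distance $\delta$ plays no separate role, because gradients vary continuously. For Lipschitz functions it has a cost of its own even at fixed $\varepsilon$, and Theorem 3 determines that cost up to a constant factor in the exponent.
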